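# Time-Causal VAEs and Jumps: Lower Bounds for Gaussian, Log-Concave and Mixture Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acciaio, Eckstein and Hou bound the causal Wasserstein error of their time-causal variational autoencoder in terms of the reconstruction error and the relative entropy $\Delta$ of the aggregated posterior with respect to the prior. We show that this guarantee is lost when their flow prior is replaced by the usual simpler priors. The data is a two-state chain with a fixed expected number of switches on a fine time grid. The encoder is diagonal Gaussian, while the maps and the latent dimension are arbitrary.

With the standard Gaussian prior, the least latent loss compatible with reconstruction error $\varepsilon$ and bounded $\Delta$ is of order $1/\varepsilon$. It drops to $O(\log(1/\varepsilon))$ if the encoder may anticipate, or if the prior contains one coupling layer. Mixtures of polynomially many Gaussian laws require at least $\varepsilon^{-1+o(1)}$, and mixtures of polynomially many log-concave laws at least $\varepsilon^{-1/2+o(1)}$. Finally, when the data are the switch indicators and the prior is standard Gaussian, there is a range of loss weights in which minimizers of the population loss asymptotically reconstruct every jump and generate none.

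*Keywords:* causal Wasserstein distance, variational autoencoder, aggregated posterior, log-concave measure

MSC (2020): 49Q22, 60E15, 68T07

## 1 Introduction

Defaults and regime changes arrive without warning, and a market generator should reproduce them. The time-causal variational autoencoder (TC-VAE) of Acciaio, Eckstein and Hou [AEH24] is a generator with a guarantee suited to dynamic decisions. For decoders with values in the unit ball, their Corollary 2.6 states that

$$\mathcal{CW}_1(\mu_{\rm data},\mu_{\rm gen})\le \mathcal L_{\rm rec}+C\sqrt{\Delta/2},\qquad \Delta:=\mathcal D_{\rm KL}(\mu_{\rm latent}|\mu_{\rm prior}).\tag{1.1}$$

For $T$ time steps they have $C=2(2^T-1)$. By the causal Pinsker inequality of Beiglböck and Zona [BZ25, Theorem 3.4], one can take $C=4$. We ask whether the right-hand side can be small for a network that training would select, that is, one with a moderate latent loss $\mathcal L_{\rm latent}$.

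TC-VAE combines causal maps with a RealNVP prior [DSB17]. Only causality enters the proof of (1.1). The flow is motivated by practical experience, and [AEH24, Section 2.4] names Gaussian mixtures, the VampPrior and the generative topographic mapping as alternatives. All three are finite mixtures of Gaussians.

We prove that causality makes these alternatives exponentially more expensive than the flow. Take a two-state chain with $\lambda$ expected switches, and require $\mathcal L_{\rm rec}\le\varepsilon$ and $\Delta\le1$. For fixed $\lambda$, small $\varepsilon$ and $T$ at least a large multiple of $\varepsilon^{-2}$, the least possible latent loss is as follows.

| Encoder | Prior | Least latent loss |
|---|---|---|
| anticipating | standard Gaussian | $O(\log(1/\varepsilon))$ |
| causal | one additive coupling layer | $O(\log(1/\varepsilon))$ |
| causal | standard Gaussian | $\Theta(1/\varepsilon)$ |
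| causal | mixture of $\varepsilon^{-O(1)}$ Gaussians | $\varepsilon^{-1+o(1)}$ |
| causal | mixture of $\varepsilon^{-O(1)}$ log-concave laws | at least $\varepsilon^{-1/2+o(1)}$ |

The mechanism is simple. To generate unpredictable switches, the prior must give every short time window a small probability of triggering the decoder. To reconstruct a quiet period, the encoder must avoid these triggers. A Gaussian law can avoid a rare event of another Gaussian law, to the extent needed here, only by staying a constant distance away from it. This cost is paid in a fixed proportion of the windows.

**Organization of the paper.** Section 2 sets up the model and proves two dimension-free comparisons of rare events. Section 3 contains the lower bounds and Section 4 the constructions. Section 5 treats minimizers of the training loss.

**Related Literature.** The inequalities behind (1.1) were developed in [EP24, AHP25, BZ25, Par26]. These works compare distances between two given laws. They do not address which values of $\mathcal L_{\rm rec}$ and $\Delta$ an autoencoder can reach.

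Mismatch between the aggregated posterior and the prior is a known phenomenon [HJ16, RV18]. For static VAEs with full encoder covariance, Dai and Wipf [DW19] show that a Gaussian prior suffices for data with a positive density. They also explain why optimal networks can misweight data on a manifold. Yacoby, Pan and Doshi-Velez [YPD20] give conditions under which global optima misestimate the data law.

The closest work on sequences is by Bayer et al. [BSM+21], who show that hiding future observations from the encoder biases learning. Their conditioning gap is absent when the hidden observations carry no further information on the latent state. Our obstruction concerns a fully observed chain and comes from the Gaussian form of the encoder. We know of no earlier lower bound on the latent loss needed to match a prior under the causality constraint.

The proof of Lemma 2.4 uses McCann's displacement interpolation [McC97]. The lemma concerns densities whose logarithm relative to the Gaussian is semiconcave. The semiconvex case, with a different conclusion, is studied by Eldan and Lee [EL18]. Dimension-dependent comparisons of distances for log-concave laws appear in [MM14].

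**Notation.** Paths carry the norm $\|x\|=\sum_t|x_t|$. We identify laws with their densities and write $\gamma$ for the standard Gaussian law in any dimension. All Gaussians are nondegenerate. The squared Hellinger distance is $H^2(p,q)=1-\int\sqrt{pq}$. We use the standard facts

$$H^2(p,q)\le\mathcal D_{\rm KL}(p|q),\qquad \int\log^+(p/q)\,dp\le \mathcal D_{\rm KL}(p|q)+1.$$

We write $O_{\mathbb P}(a)$ for a family of random variables that is tight after division by $a$. By Markov's inequality, $\mathbb E e^U\le M$ implies $U\le\log M+O_{\mathbb P}(1)$.

## 2 Causal generator and rare events

### 2.1 TC-VAE and the data

**Definition 2.1.** A *network* consists of a latent dimension $d_Z$, Borel maps $\mu_\phi$, $\sigma_\phi>0$ and $\mathrm{De}$, and a prior density $Q=\mu_{\rm prior}$ on $\mathbb R^{d_ZT}$. For a data path $X$ and independent noise $\eta\sim\gamma$, set

$$Z=\mu_\phi(X)+\sigma_\phi(X)\eta,\qquad Y=\mathrm{De}(Z),$$

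where the product is coordinatewise. The network is a *TC-VAE* if all three maps are causal, meaning that the output at time $t$ is a function of the input up to time $t$.

Let $q_x$ be the law of $Z$ given $X=x$, and let $P=\mu_{\rm latent}$ be the law of $Z$. The generated law is $\mu_{\rm gen}=\mathrm{De}_\#Q$. The training loss is $\mathcal L_{\rm rec}+\beta\mathcal L_{\rm latent}$, where

$$\mathcal L_{\rm rec}=\mathbb E\|X-Y\|,\qquad \mathcal L_{\rm latent}=\mathbb E\,\mathcal D_{\rm KL}(q_X|Q)=\mathbb E\,\mathcal D_{\rm KL}(q_X|P)+\Delta.\tag{2.1}$$

Fix $\lambda>0$. Constants may depend on $\lambda$. Let $\zeta_1,\dots,\zeta_T$ be independent Bernoulli$(\lambda/T)$ variables, and let $\xi$ be independent of them and uniform on $[1-1/T,1]$. Except in Theorem 5.2, the data is

$$X_t=\frac{\xi R_t}{T},\qquad R_t=(-1)^{\zeta_1+\dots+\zeta_t}.\tag{2.2}$$

Thus $\|X\|\le1$. A *switch* is a time with $\zeta_t=1$, and $S=\sum_t\zeta_t$ is the number of switches. The factor $\xi=T|X_1|$ gives the encoder a source of private randomness, so our lower bounds are not an artifact of atomic data.

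### 2.2 Time windows

**Lemma 2.2.** Consider a TC-VAE with $\mathcal L_{\rm rec}\le\varepsilon$, and let $\max(2,8\lambda)\le n\le T$. There are times $0=t_0<t_1<\dots<t_n\le T$ with $t_j-t_{j-1}\le4T/n$ and $T-t_n\le2T/n$ such that $D_j=\operatorname{sign}Y_{t_j}\in\{\pm1\}$ satisfies

$$\sum_{j=1}^n\mathbb P(D_j\ne R_{t_j})\le4n\varepsilon.\tag{2.3}$$

*Proof.* A wrong sign costs at least $1/(2T)$, so $\sum_t\mathbb P(\operatorname{sign}Y_t\ne R_t)\le2T\varepsilon$. Split $\{1,\dots,T\}$ into $n$ intervals with lengths in $[T/(2n),2T/n]$. In each, choose a time with the smallest error probability. ∎

We call $(t_{j-1},t_j]$ *window* $j$. Let $Z^j$ be the corresponding block of $Z$, and let $I_j$ indicate that the window contains a switch. Put $D_0=R_0=1$ and

$$B_j=\{D_j\ne D_{j-1}\},\qquad \mathcal G_j=\sigma(\xi,\zeta_{1:t_j},Z_{1:t_j}).$$

Since the decoder is causal, $B_j$ is a condition on the first $j$ blocks. For a law $p$ on block $j$, we write $p(B_j)$ for the mass of the section of $B_j$ at the realized past $Z^{<j}$.

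Since the encoder is causal, $I_j$ is independent of $\mathcal G_{j-1}$. Moreover, $\mathbb EI_j\le4\lambda/n\le1/2$.

Given $X$, the blocks are independent with Gaussian laws $q_j$. Let $s_j$ be the value that $q_j$ takes when window $j$ contains no switch. It is $\mathcal G_{j-1}$-measurable. On $B_j\cap\{I_j=0\}$, one of $D_{j-1},D_j$ is wrong. Hence (2.3) gives

$$\sum_j\mathbb E\,s_j(B_j)\le16n\varepsilon.\tag{2.4}$$

Finally, let $\mathcal E$ be the event that all $D_j$ are correct, no window contains two switches, and no switch follows $t_n$. Then

$$\mathbb P(\mathcal E^c)\le4n\varepsilon+O(1/n),\qquad\text{and on }\mathcal E:\quad \mathbf 1_{B_j}=I_j,\quad\sum_jI_j=S.\tag{2.5}$$

### 2.3 Comparison of rare events

The constants in the next two lemmas do not depend on the dimension.

**Lemma 2.3.** For every $r>1$ there is $\kappa_r>0$ such that Gaussians $s,p$ with $H^2(s,p)\le\kappa_r$ satisfy $p(A)\le e\,s(A)^{1-1/r}$ for all Borel sets $A$.

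*Proof.* After an affine change of variables, $p=\gamma$ and $s=\bigotimes_i\mathcal N(m_i,1+x_i)$. Then

$$-\log(1-H^2)=\sum_i\Big[\frac{m_i^2}{4(2+x_i)}+\frac14\log\Big(1+\frac{x_i^2}{4(1+x_i)}\Big)\Big].$$

For small $\kappa_r$ this forces $|x_i|\le1/(2r)$ and $\sum_i(m_i^2+x_i^2)\le r^{-2}$. Therefore

$$\log\int p^rs^{1-r}=\sum_i\Big[\frac r2\log(1+x_i)-\frac12\log(1+rx_i)+\frac{r(r-1)m_i^2}{2(1+rx_i)}\Big]\le r^2\sum_i(x_i^2+m_i^2)\le1.$$

Hölder's inequality gives the claim. ∎

A log-concave law can have much heavier tails than a nearby Gaussian, so the integral above can be infinite. A weaker comparison survives.

**Lemma 2.4.** For every $\delta>0$, the following holds for all sufficiently small $\kappa>0$. If $s$ is Gaussian, $p$ is a log-concave density and $H^2(s,p)\le\kappa$, then

$$p(A)\ge\kappa^3\quad\Longrightarrow\quad s(A)\ge\kappa^{4+\delta}.$$

*Proof.* We may assume $s=\gamma$ and, after shrinking $A$, that $p(A)=\kappa^3$. Put $\ell=\log(1/\kappa)$. From $H^2=\frac12\int(\sqrt p-\sqrt\gamma)^2$ we get

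$$p\big(|\log(p/\gamma)|>1\big)\le13\kappa.\tag{2.6}$$

*Step 1: interpolation.* Let $\nabla\psi$ be the Brenier map from $p$ to $p(\cdot|A)$. Take $z_0\sim p$ and set

$$z_t=(1-t)z_0+t\nabla\psi(z_0),\qquad J(t)=\det\big((1-t)I+t\nabla^2\psi(z_0)\big),$$

where $\nabla^2\psi\succeq0$ is the Alexandrov Hessian. By [McC97, Proposition 1.3 and Theorem 4.4], for each $t\in[0,1]$ the point $z_t$ has a density $p_t$, and $p_t(z_t)J(t)=p(z_0)$ almost surely.

The segment $[z_0,z_1]$ lies almost surely in the convex set $\{p>0\}$. Define

$$v(t)=\log\frac{p(z_0)}{J(t)p(z_t)},\qquad g(t)=\log\frac{p(z_t)}{\gamma(z_t)},\qquad w=\tfrac12|z_1-z_0|^2.$$

For fixed $t$ we have $v(t)=\log(p_t/p)(z_t)$ almost surely. In particular, $v(0)=0$ and $v(1)=3\ell$. Since $\log J$ and $\log p$ are concave,

$$v\ \text{ and }\ v+g-wt^2\ \text{ are convex},\qquad g-wt^2\ \text{ is concave}.\tag{2.7}$$

*Step 2: a good event.* Fix a multiple $M$ of $8$, and put $u=1/M$ and $C_0=\log(28(M+1))$. Below, $O(1)$ depends only on $M$. At each grid point $t\in\{0,u,\dots,1\}$, the formula for $v(t)$ and (2.6) give

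$$\mathbb P(v(t)<-C_0)\le e^{-C_0},\qquad \mathbb P\big(v(t)\le\ell-C_0,\ |g(t)|>1\big)\le e^{\ell-C_0}\cdot13\kappa=13e^{-C_0}.$$

With probability at least $1/2$, none of these events occurs. We work on this good event.

Let $t$ be the largest grid point such that $v\le\ell-C_0$ at all grid points of $[0,t]$. Convexity gives $v(t')\le3\ell t'$ for all $t'$. Hence $1/4\le t\le1-u$ once $\ell\ge4C_0$. Moreover, $|g|\le1$ at $0$, $t-u$ and $t$.

*Step 3: extrapolation to the endpoint.* Comparing the slopes of $v+g-wt^2$ over $[t-u,t]$ and $[0,t]$ gives

$$\frac{v(t)-v(t-u)}u\ge\frac{v(t)}t+w(t-u)-O(1).$$

Extrapolating $v$ and $g-wt^2$ from $[t-u,t]$ to $1$ by (2.7), we obtain

$$3\ell\ge\frac{v(t)}t+w(1-t)(t-u)-O(1),\qquad g(1)\le w(1-t)(1-t+u)+O(1).$$

Eliminate $w$. Since $0\le\frac{1-t+u}{t-u}-\frac{1-t}t\le32u$ and $v(t)\ge-C_0$, this yields

$$g(1)\le\frac{1-t}t\Big(3\ell-\frac{v(t)}t\Big)+96u\ell+O(1).$$

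By maximality, $v(t+u)>\ell-C_0$. By convexity, $(1-t)v(t+u)\le(1-t-u)v(t)+3u\ell$. Thus $(1-t)v(t)\ge(1-t)\ell-3u\ell-O(1)$, and

$$g(1)\le\Big(\frac1t-1\Big)\Big(3-\frac1t\Big)\ell+144u\ell+O(1)\le(1+144u)\ell+O(1).$$

Consequently,

$$\gamma(A)\ge p(A)\,\mathbb Ee^{-g(1)}\ge e^{-O(1)}\kappa^{4+144/M}.$$

Choose $M>144/\delta$ and then $\kappa$ small. ∎

*Remark 2.5.* The exponent $4$ is optimal. On $\mathbb R$, take $p\propto e^{-V}$ with $V(z)=z^2/2$ for $z\le b$ and $V(z)=bz-b^2/2$ for $z>b$. For $A=[2b,\infty)$, the logarithms of $H^2(\gamma,p)$, $p(A)$ and $\gamma(A)$ are asymptotic to $-b^2/2$, $-3b^2/2$ and $-4b^2/2$ as $b\to\infty$.

## 3 Lower bounds

### 3.1 Mixture priors

**Theorem 3.1.** Let $\mathcal C$ be the class of Gaussian laws and $\alpha=1$, or the class of log-concave densities and $\alpha=1/2$. Fix $\rho,c>0$ with $\rho+c<\alpha$. Consider any sequence of TC-VAEs for the data (2.2), indexed by $\varepsilon\to0$, such that

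$$T\ge1/\varepsilon,\qquad\mathcal L_{\rm rec}\le\varepsilon,\qquad\mathcal L_{\rm latent}\le\varepsilon^{-\rho},$$

and $Q$ is a mixture of $K$ laws from $\mathcal C$. Both $K$ and $d_Z$ may depend on $\varepsilon$. Then, with probability tending to one,

$$\sqrt{\log K}+\sqrt{\log^+\frac{P(Z)}{Q(Z)}}\ \ge\ \sqrt{c\,S\log\frac1\varepsilon}.\tag{3.1}$$

Moreover, for small $\varepsilon$,

$$\sqrt{\log K}+\sqrt\Delta\ \ge\ \sqrt{c\,\lambda\log(1/\varepsilon)}.\tag{3.2}$$

*Proof.* Write $L=\log(1/\varepsilon)$ and $U=\log^+(P/Q)(Z)$. Since $S=O_{\mathbb P}(1)$, we may assume $\log K\le L^2$.

*Step 1: parameters.* Choose $\delta>0$ with $c':=\alpha-2\delta-\rho>c$. Set

$$(\kappa,h)=\begin{cases}(\varepsilon^\delta,\ \varepsilon^{1-\delta})&\text{in the Gaussian case},\\ (\varepsilon^{1/4-\delta},\ \varepsilon^{3/4-3\delta})&\text{in the log-concave case}.\end{cases}$$

In both cases $\kappa/h=\varepsilon^{-(\alpha-2\delta)}$. Let $\varepsilon$ be small, $s$ Gaussian and $p\in\mathcal C$. Lemma 2.3 with $r=2/\delta$, or Lemma 2.4, shows that

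$$H^2(s,p)\le\kappa\ \text{ and }\ s(A)\le\varepsilon L\quad\Longrightarrow\quad p(A)\le h.\tag{3.3}$$

Fix $x\in(0,1)$, and put $a=xc'L$ and $b=(1-x)c'L$. Use the windows of Lemma 2.2 with

$$n=\lceil e^a\varepsilon^{-\rho}/\kappa\rceil=\lceil e^{-b}/h\rceil.$$

Then $n\to\infty$ and $n\varepsilon\to0$. So $n\le T$ eventually, and $\mathbb P(\mathcal E)\to1$.

Write $Q=\sum_kw_kQ^k$. Given $(X,Z)$, draw an index $\mathsf k$ with probabilities $w_kQ^k(Z)/Q(Z)$. Let $Q^k_j$ be the conditional law of block $j$ under $Q^k$, evaluated at the past $Z^{<j}$. If that past has zero density, set $Q^k_j=\gamma$. Both classes are closed under marginalization and conditioning, by Prékopa's theorem in the log-concave case. Hence $Q_j^k\in\mathcal C$.

By (3.3), every window satisfies at least one of

$$\text{(i) } s_j(B_j)>\varepsilon L,\qquad\text{(ii) } H^2(s_j,Q^{\mathsf k}_j)>\kappa,\qquad\text{(iii) } Q_j^{\mathsf k}(B_j)\le h.$$

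We count the switches in windows of each type.

*Step 2: type (i).* The condition is $\mathcal G_{j-1}$-measurable. By (2.4), the expected number of such windows containing a switch is at most

$$\frac{4\lambda}n\cdot\frac{16n\varepsilon}{\varepsilon L}\longrightarrow0.$$

*Step 3: type (ii).* We first show that these windows are few. We have

$$\mathbb E\Big[\sqrt{Q_j^k/q_j}\,(Z^j)\,\Big|\,X,Z^{<j}\Big]=1-H^2(q_j,Q^k_j)\le e^{-H^2(q_j,Q^k_j)}.$$

Multiply over the blocks, including any coordinates after $t_n$, and sum over $k$. This gives

$$\mathbb E\sum_k\sqrt{\frac{Q^k(Z)}{q_X(Z)}}\,\exp\Big(\sum_jH^2(q_j,Q^k_j)\Big)\le K.$$

Also $\mathbb E[(Q/Q^{\mathsf k})(Z)]\le1$ and $\mathbb E\log^+(q_X/Q)(Z)\le\varepsilon^{-\rho}+1$. Therefore

$$\sum_jH^2(q_j,Q^{\mathsf k}_j)\le\log K+\frac12\log\frac{q_X(Z)}{Q(Z)}+O_{\mathbb P}(1)\le O_{\mathbb P}(\varepsilon^{-\rho}).$$

Let $F_j^k=\mathbf 1\{H^2(s_j,Q_j^k)>\kappa\}$. Since $q_j=s_j$ when $I_j=0$,

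$$\sum_jF^{\mathsf k}_j\le S+O_{\mathbb P}(\varepsilon^{-\rho}/\kappa)=O_{\mathbb P}(ne^{-a}).\tag{3.4}$$

Next, switches rarely fall in these windows. For fixed $k$, the variable $F^k_j$ is $\mathcal G_{j-1}$-measurable, so

$$\mathbb E\big[e^{aI_jF_j^k}\,\big|\,\mathcal G_{j-1}\big]\le\exp(4\lambda e^aF^k_j/n).$$

Iterating and summing over $k$ yields

$$\mathbb E\sum_k\exp\Big(a\sum_jI_jF^k_j-\frac{4\lambda e^a}n\sum_jF_j^k\Big)\le K.$$

Together with (3.4), this gives

$$a\sum_jI_jF_j^{\mathsf k}\le\log K+O_{\mathbb P}(1).\tag{3.5}$$

*Step 4: type (iii).* Let $N^k=\sum_j\mathbf 1_{B_j}\mathbf 1\{Q_j^k(B_j)\le h\}$, which is a function of the latent path. Successive conditioning under $Q^k$ gives $\int e^{bN^k}dQ^k\le(1+he^b)^n\le e^2$. Hence

$$\mathbb E\Big[\frac{Q(Z)}{P(Z)}e^{bN^{\mathsf k}}\Big]\le\sum_kw_k\int e^{bN^k}dQ^k\le e^2,$$

and so

$$bN^{\mathsf k}\le U+O_{\mathbb P}(1).\tag{3.6}$$

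*Step 5: conclusion.* By (2.5), Step 2, (3.5) and (3.6), with probability tending to one,

$$c'LS\le\frac{\log K}x+\frac U{1-x}+O_{\mathbb P}(1).$$

Choose $\theta>0$ with $(1+\theta)c<c'$. Since $S$ is an integer and $L\to\infty$, with probability tending to one,

$$(1+\theta)cLS\le\frac{\log K}x+\frac U{1-x}.$$

This holds simultaneously for all $x$ in a fixed finite set. Take a set that meets every open subinterval of $(0,1)$ of length $\theta/(1+\theta)$. For every $y\in[0,1]$, it contains an $x$ with $(1+\theta)x>y$ and $(1+\theta)(1-x)>1-y$. Choosing $y=\sqrt{\log K}/(\sqrt{\log K}+\sqrt U)$, or any $y$ if the denominator vanishes, proves (3.1).

For (3.2), apply (3.1) with a slightly larger $c$ and take $L^2$ norms on the event where it holds. We have $\mathbb EU\le\Delta+1$. The expectation of $S$ on that event tends to $\lambda$, because $\mathbb ES^2$ is bounded. ∎

**Corollary 3.2.** In Theorem 3.1, suppose that $K\le\varepsilon^{-p}$ for a fixed $p$. Then $\Delta\ge c_1\log(1/\varepsilon)$ for small $\varepsilon$, where $c_1=c_1(\lambda,c,p)>0$.

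*Proof.* Fix an integer $i$ with $\sqrt{ci}\ge\sqrt p+1$. The event $\{S\ge i\}$ has probability bounded away from zero. On it, (3.1) gives $U\ge\log(1/\varepsilon)$. Now use $\Delta\ge\mathbb EU-1$. ∎

Since $\rho<\alpha$ is arbitrary, this proves the lower bounds in the last two rows of the table.

### 3.2 The standard Gaussian prior

For $Q=\gamma$ we can remove the loss in the exponent. The additional observation is that a false switch of the decoder tends to persist.

**Theorem 3.3.** For every $M<\infty$ there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $T\ge1/\varepsilon$. Every TC-VAE for (2.2) with $Q=\gamma$, $\mathcal L_{\rm rec}\le\varepsilon$ and $\Delta\le M$ satisfies

$$\mathcal L_{\rm latent}\ge c/\varepsilon.$$

*Proof.* Put $\theta=1-e^{-\lambda}$, $n=\lfloor\theta/(32\varepsilon)\rfloor$ and $m=\lfloor\sqrt n\rfloor$. Use the windows of Lemma 2.2. For $j\le n-m$, define the disjoint latent events

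$$A_j=\{D_i=1\text{ for }i<j,\quad D_i=-1\text{ for }j\le i\le j+m\}.$$

Let $a_j(z)$ be the $\gamma$-mass of the section of $A_j$ in block $j$, with all other blocks fixed at $z$. For a small constant $c_0$, set

$$G_j=\{a_j\ge c_0/n\},\qquad\omega_j=\gamma(G_j\,|\,z^{<j}).$$

The event $G_j$ depends only on the blocks up to $j+m$ other than block $j$.

*Step 1: the events $G_j$ are frequent.* The events $B_j^*=B_j\setminus\bigcup_{i<j}B_i$ are disjoint, and $A_j\subset B_j^*$. Under $\gamma$, the events $B_j^*$ and $G_j$ are independent given $z^{<j}$. Hence $E=\bigcup_j(A_j\cap\{\omega_j<c_0\})$ satisfies

$$\gamma(E)\le\sum_j\gamma(A_j\setminus G_j)+\sum_j\gamma(B_j^*\cap G_j\cap\{\omega_j<c_0\})\le2c_0.$$

The entropy inequality gives $P(E)\le(M+\log2)/\log(1/(2c_0))$. Choose $c_0$ so that this is at most $\theta/8$.

Let $J$ be the first window containing a switch. We have $\mathbb P(S\ge1)\ge\theta$. A switch in the last $m$ windows, or two switches within $m$ windows of each other, has probability $O(m/n)$. By (2.5), we therefore have $J\le n-m$ and $Z\in A_J$ with probability at least $7\theta/8-o(1)$. Removing $E$, we obtain

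$$\frac\theta2\le\sum_j\mathbb P(I_j=1,\ \omega_j\ge c_0)\le\frac{4\lambda}{nc_0}\sum_j\mathbb E\,\omega_j.$$

Thus $\sum_j\mathbb E\omega_j\ge2c_1n$ for a constant $c_1>0$.

Consider the conditional law under $P$ of blocks $j,\dots,j+m$ given $Z^{<j}$. By the chain rule, its expected relative entropies with respect to $\gamma$ sum over $j$ to at most $(m+1)M$. Pinsker's inequality and Cauchy–Schwarz then give

$$\sum_jP(G_j)\ge\sum_j\mathbb E\omega_j-\sqrt{n(m+1)M}\ge(2c_1-o(1))n.\tag{3.7}$$

*Step 2: the encoder pays on most of these events.* Let $C_j$ be the event that $D_{j-1}$ is correct and windows $j,\dots,j+m$ contain no switch. Then $\sum_j\mathbb P(C_j^c)=O(m)$. On $A_j\cap C_j$, all of $D_j,\dots,D_{j+m}$ are wrong. Since the $A_j$ are disjoint, (2.3) gives

$$\sum_j\mathbb P(A_j\cap C_j)\le1/m.$$

Condition on $X$ and on all blocks other than $j$. This determines $G_j$, $C_j$ and $q_j$, and the conditional law of $Z^j$ is $q_j$. On $G_j\cap\{\mathcal D_{\rm KL}(q_j|\gamma)\le\kappa_4\}$, Lemma 2.3 shows that $A_j$ has conditional probability at least $(c_0/(en))^{4/3}$. Therefore

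$$\sum_j\mathbb P\big(G_j\cap C_j\cap\{\mathcal D_{\rm KL}(q_j|\gamma)\le\kappa_4\}\big)=O(n^{4/3}/m)=o(n).$$

With (3.7), we get $\sum_j\mathbb P(\mathcal D_{\rm KL}(q_j|\gamma)>\kappa_4)\ge c_1n$ for small $\varepsilon$. Hence $\mathcal L_{\rm latent}\ge\kappa_4c_1n$. ∎

*Remark 3.4.* Both proofs use only two properties of the data. First, $X_t$ is a function of $R_{1:t}$ and of a random element $\xi$ independent of $R$. Second, a fixed coordinate of $X_t$ has sign $R_t$ and modulus at least $1/(2T)$. The lower bounds therefore cover multivariate regime-switching models in which the regime is recorded in this way.

## 4 Constructions

An *additive coupling layer* is a map $(y,w)\mapsto(y+f(w),w)$. It is the simplest RealNVP transformation.

**Theorem 4.1.** There is $C$ such that, for all $n\ge C$ and $T\ge n^2$, the data (2.2) admits networks of the following four kinds. Each has $d_Z=1$, a causal decoder with values in the unit ball, and $\mathcal L_{\rm rec}\le C/n$.

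- **(a)** A TC-VAE with $Q=\gamma$ and $\mathcal L_{\rm latent}\le C\log n$.
- **(b)** A network with an anticipating encoder, $Q=\gamma$, $\Delta=0$ and $\mathcal L_{\rm latent}\le C\log n$.
- **(c)** A TC-VAE whose prior is the image of $\gamma$ under one smooth additive coupling layer, with $\Delta\le n^{-2}$ and $\mathcal L_{\rm latent}\le C\log n$.
- **(d)** A TC-VAE with $Q=\gamma$, $\Delta=0$ and $\mathcal L_{\rm latent}\le Cn$.

*Proof.* Put $l=\lfloor T/n\rfloor-1$ and $t_j=jl$, so that $n\le T-t_n<2n$. Let $V_j$ be the parity of the number of switches in $(t_{j-1},t_j]$. The $V_j$ are independent Bernoulli$(h)$ variables, with $\lambda/(2n)\le h\le\lambda/n$ for large $n$.

Given estimates $\hat V_j$ computed from $Z_{1:t_j}$, decode by

$$Y_t=T^{-1}(-1)^{\sum_{j:\,t_j\le t}\hat V_j}.$$

If $\hat V=V$, wrong signs occur only in windows containing a switch or after $t_n$. Hence $\mathcal L_{\rm rec}\le2\mathbb P(\hat V\ne V)+O(1/n)$.

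Latent coordinates that are not specified below are pure noise. All auxiliary randomness is extracted from $\xi$.

**(a)** Let $\Gamma=4\sqrt{\log n}$. Set $Z_{t_j}=\Gamma V_j+\eta_{t_j}$ and $\hat V_j=\mathbf 1\{Z_{t_j}>\Gamma/2\}$. Each estimate fails with probability at most $n^{-2}$, and $\mathcal L_{\rm latent}=nh\Gamma^2/2\le8\lambda\log n$.

**(b)** Let $J_0=0$. Let $J_i$ be the position of the $i$-th one in $V$, or $n+1$ if there is none. This is a Markov chain. Let $\chi_k$ be the nondecreasing step function that maps $\mathcal N(0,1)$ to its transition law from $k$.

The recursion $J_i=\chi_{J_{i-1}}(g_i)$ defines a map $F:\mathbb R^n\to\{0,1\}^n$ that sends $\gamma$ to the law of $V$. Since $J_i\ge i$, the coordinate $F_j(g)$ depends only on $g_{1:j}$.

Using $\xi$, draw $G$ from $\gamma$ conditioned on $F(G)=V$. Then $G\sim\gamma$. With $s=n^{-6}$, put

$$W_i=\begin{cases}\sqrt{1-s^2}\,G_i+s\eta_i,&J_{i-1}\le n,\\ \eta_i,&J_{i-1}=n+1.\end{cases}$$

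Given $G_{1:i-1}$ and $\eta_{1:i-1}$, the variable $W_i$ is standard normal. Hence $W\sim\gamma$. A coordinate of the first kind has expected latent cost $\log(1/s)$, and the expected number of these is at most $1+\lambda$.

For such a coordinate, a fixed threshold separates $G_i$ from $W_i$ with probability at most $s$. Indeed, their half-sum is independent of their difference and has density at most $\pi^{-1/2}$, while $\mathbb E|G_i-W_i|\le\sqrt2s$. Each $\chi_k$ has at most $n$ thresholds, so

$$\mathbb P(F(W)\ne V)\le n^2s=n^{-4}.$$

Take $Z_{1:n}=W$ and $\hat V=F(W)$.

**(c)** We add auxiliary coordinates, as in augmented flows [HDC20]. Use the pulses and the decoder of (a), and place the code $W$ of (b) in the last $n$ time steps, using the noise of those steps. The encoder is causal, because $V$ is known at time $t_n$.

Choose a smooth $\tilde F$ with $\int|\tilde F-F|^2d\gamma\le n^{-3}$. Let $Q$ be the image of $\gamma$ under the layer $z_{t_j}\mapsto z_{t_j}+\Gamma\tilde F_j(w)$, where $w$ denotes the last $n$ coordinates. Given $(X,W)$, the pulse coordinates have relative entropy $\frac12\Gamma^2|V-\tilde F(W)|^2$ with respect to their conditional prior. Its expectation is at most

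$$32n^{-3}\log n\le n^{-2}.$$

The chain rule gives $\mathcal L_{\rm latent}\le6(1+\lambda)\log n+n^{-2}$. Since $W\sim\gamma$ under both $P$ and $Q$, convexity of relative entropy gives $\Delta\le n^{-2}$.

**(d)** Let $\bar\Phi$ be the standard normal tail function. Put $b=2\sqrt{\log n}$ and $e_0=\bar\Phi(b)\le n^{-2}$. Define $a$ by

$$\bar\Phi(a)=h(1-e_0)+(1-h)e_0.$$

For large $n$ we have $b/2\le a<b$. Stop a standard Brownian motion $\mathsf B$ at the square-root boundary

$$\tau=\inf\{u:|\mathsf B_u-a|=b\sqrt{1-u}\}.$$

Then $\tau<1$ almost surely. Given the stopped path, $\mathsf B_1\sim\mathcal N(\mathsf B_\tau,1-\tau)$, and $\mathsf B_1$ lies on the other side of $a$ from $\mathsf B_\tau$ with probability $e_0$. By the choice of $a$, it follows that $\mathbb P(\mathsf B_\tau>a)=h$.

For $u\le1/16$,

$$\mathbb P(1-\tau<u)\le\mathbb P(|\mathsf B_{1-u}-a|<b\sqrt u)\le2be^{-b^2/32}\sqrt u=O(\sqrt u).$$

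Since $\mathbb E\mathsf B_\tau^2=\mathbb E\tau$, we get

$$\mathbb E\,\mathcal D_{\rm KL}\big(\mathcal N(\mathsf B_\tau,1-\tau)\,|\,\gamma\big)=\tfrac12\mathbb E\log\frac1{1-\tau}=O(1).$$

At time $t_j$, the encoder uses fresh randomness to draw its mean and variance from the law of $(\mathsf B_\tau,1-\tau)$ conditioned on $\mathbf 1\{\mathsf B_\tau>a\}=V_j$. The $Z_{t_j}$ are then independent standard normals. So $\Delta=0$ and $\mathcal L_{\rm latent}=O(n)$. The estimate $\hat V_j=\mathbf 1\{Z_{t_j}>a\}$ fails with probability $e_0$. ∎

Parts (b)–(d) complete the table in the introduction.

*Remark 4.2.* For Gaussian mixtures, (3.1) is false for every $c>1$. Take the network in (a), fix $i\ge1$, and let $Q$ be the law of $Z$ given $\sum_jV_j\le i$. Then $K\le(n+1)^i$. Also $\mathcal L_{\rm latent}=O(\log n)$, because $Q\ge\mathbb P(V=0)\gamma$. Finally, $\mathbb E[(P/Q)(Z);S=i]\le1$. So on $\{S=i\}$ the left-hand side of (3.1) is at most $\sqrt{i\log n}+O_{\mathbb P}(1)$. For log-concave priors, we do not know whether $\alpha=1/2$ is optimal.

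## 5 Trained networks

**Corollary 5.1.** Fix $p\ge0$, and let $\beta\to0$ with $T\ge\beta^{-2}$. For the data (2.2), consider TC-VAEs whose prior is a mixture of at most $\beta^{-p}$ log-concave densities. The infimum of their training loss is $O(\beta\log(1/\beta))$. There is $c>0$ such that, for small $\beta$, each of them with training loss at most $\beta^{3/4}$ has

$$\Delta\ge c\log(1/\beta).$$

In contrast, a TC-VAE with one coupling layer attains training loss $O(\beta\log(1/\beta))$ together with $\mathcal L_{\rm rec}+4\sqrt{\Delta/2}=O(\beta)$.

*Proof.* The upper bounds are Theorem 4.1(a) and (c) with $n=\lfloor1/\beta\rfloor$. Put $\varepsilon=\beta^{3/4}$. A training loss of at most $\varepsilon$ gives $\mathcal L_{\rm rec}\le\varepsilon$ and $\mathcal L_{\rm latent}\le\varepsilon^{-1/3}$. Apply Corollary 3.2 with $\rho=1/3$. ∎

For these priors, the right-hand side of (1.1) therefore diverges along near-minimizers. A large $\Delta$ does not by itself show that the generated law is wrong. When the network is trained on the switch indicators, we can prove this as well.

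**Theorem 5.2.** Take the data $X=(\zeta_1,\dots,\zeta_T)$. Let $T\to\infty$ and $1/T\le\beta=o(1/\log T)$. Consider TC-VAEs with $Q=\gamma$ whose training loss is within $o(\beta)$ of the infimum over TC-VAEs with that prior and the same latent dimension. Then $\mathcal L_{\rm rec}\to0$, but the norm of a generated path tends to zero in probability. Consequently,

$$\liminf\mathcal{CW}_1(\mu_{\rm data},\mu_{\rm gen})\ge\liminf\mathcal W_1(\mu_{\rm data},\mu_{\rm gen})\ge\lambda=\mathbb E\|X\|.$$

*Proof.* *Step 1: reduction to one time step.* Put $\pi=\lambda/T$. For diagonal Gaussians $q^0,q^1$ on $\mathbb R^{d_Z}$, define

$$\ell(q^0,q^1)=\int\min\{(1-\pi)q^0,\pi q^1\}+\beta\big[(1-\pi)\mathcal D_{\rm KL}(q^0|\gamma)+\pi\mathcal D_{\rm KL}(q^1|\gamma)\big],$$

and let $\ell^*$ be the infimum of $\ell$. Using one pair at all times, with the Bayes decoder, shows that the optimal training loss is at most $T\ell^*$. Taking $q^0=\gamma$ and a shift of length $4\sqrt{\log T}$ for $q^1$ gives

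$$T\ell^*\le\beta(1+8\lambda\log T)\to0.$$

Hence $\mathcal L_{\rm rec}\to0$.

Conversely, condition any TC-VAE on $(\zeta_{1:t-1},Z_{1:t-1})$, which is independent of $(\zeta_t,\eta_t)$. Its expected loss at time $t$ is at least $\ell(q^0,q^1)$, where $q^i$ is the law of $Z_t$ when $\zeta_t=i$.

Let $(q^0_t,q^1_t)$ be the pair used after the all-zero history, and put $\delta_t=(\ell(q_t^0,q_t^1)-\ell^*)/\beta\ge0$. Since $\mathbb P(X=0)\to e^{-\lambda}>0$, near-optimality gives

$$\sum_t\delta_t\to0,\qquad\pi\mathcal D_{\rm KL}(q^1_t|\gamma)\le\delta_t+O(\log T/T).\tag{5.1}$$

*Step 2: moment matching.* Let $g_t$ be the diagonal Gaussian with the same coordinate means and variances as $(1-\pi)q^0_t+\pi q_t^1$. Apply to both laws the coordinatewise affine map that sends $g_t$ to $\gamma$.

The first term of $\ell$ is unchanged. The bracket decreases by $\mathcal D_{\rm KL}(g_t|\gamma)$, because $\log(g_t/\gamma)$ is a sum of univariate quadratics. Therefore

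$$\mathcal D_{\rm KL}(g_t|\gamma)\le\delta_t.\tag{5.2}$$

Let $M(q)$ be the vector of all moments $\int z_i\,dq$ and $\int(z_i^2-1)\,dq$. It is linear in $q$. For $q=\bigotimes_i\mathcal N(m_i,1+x_i)$,

$$M(q)=(m_i,\ m_i^2+x_i)_i,\qquad D:=\mathcal D_{\rm KL}(q|\gamma)=\tfrac12\sum_i\big(m_i^2+x_i-\log(1+x_i)\big).$$

The function $x-\log(1+x)$ is at least $\frac14\min(x^2,|x|)$, and at most $x^2$ for $|x|\le1/2$. So, in Euclidean norm and with an absolute constant,

$$|M(q)|\le C(\sqrt D+D),\qquad D\le2|M(q)|^2\ \text{ if }|M(q)|\le\tfrac14.$$

Now $(1-\pi)M(q_t^0)=M(g_t)-\pi M(q_t^1)$. By (5.1) and (5.2), $|M(q^0_t)|=O(\sqrt{\delta_t}+\log T/T)$. Thus the code $q_0=\bigotimes_tq_t^0$ of the zero path satisfies

$$\mathcal D_{\rm KL}(q_0|\gamma)=O\Big(\sum_t\delta_t+\frac{\log^2T}T\Big)\to0.$$

*Step 3: generation.* We have $\int\|\mathrm{De}\|\,dq_0\le\mathcal L_{\rm rec}/\mathbb P(X=0)\to0$. By Step 2 and Pinsker's inequality, $\|\mathrm{De}\|\to0$ in $\gamma$-probability. For the last claim, test $\mathcal W_1$ with the $1$-Lipschitz function $\min(\|x\|,r)$ and let $r\to\infty$. ∎

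*Remark 5.3.* The collapse is caused by the fixed prior. Suppose that the prior in Theorem 5.2 is optimized over all densities. By (2.1), replacing $Q$ with $P$ lowers the loss by $\beta\Delta$. Networks within $o(\beta)$ of the infimum then have both $\mathcal L_{\rm rec}\to0$ and $\Delta\to0$. Their generated paths can be coupled with the data so that the distance tends to zero in probability.
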